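# Model Predictive Control of Hybrid Dynamical Systems without a Terminal Control Lyapunov Function

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stabilization of a closed set by model predictive control (MPC) is studied for plants that flow and jump. The stability theorem of Sanfelice and Altın for this problem requires the terminal cost to be a control Lyapunov function. Here that requirement is replaced by cost controllability: the flow, jump, and terminal costs dominate multiples $a$, $b$, and $c$ of a finite-horizon optimal cost. The optimization problem is kept, and one scalar comparison with the previous prediction is added. If minimizers exist and the costs satisfy definiteness and local smallness conditions, the set is asymptotically stable whenever $aT+bJ+c>1$ at every point $(T,J)$ of the prediction horizon. Updates must occur within an explicit control horizon but may be arbitrarily frequent. No terminal ingredients are needed when $c=0$. The limiting case $a=b=0$, $c=1$ is also covered and gives back the original algorithm. For $a,b>0$, the threshold cannot be lowered. For each $c<1$, there is a plant on which the original algorithm fails at every horizon under frequent updates.

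## I. Introduction

### A. Background and Motivation

Model predictive control (MPC) computes a feedback by repeatedly optimizing a prediction over a finite horizon. Its stability is usually secured in one of two ways: by terminal ingredients built from a control Lyapunov function (CLF), or by a sufficiently long horizon. This paper concerns hybrid plants [2] of the form

$$
\mathcal H:\quad \begin{cases}\dot x=f(x,u) & (x,u)\in C\\ x^+=g(x,u) & (x,u)\in D.\end{cases}\tag{1}
$$

Building on [3], [4], Sanfelice and Altın [1] developed the first approach for (1). Their main result, [1, Theorem 6.2], allows re-optimization at arbitrary times. It requires an invariant terminal set and a terminal cost that decreases by at least the stage cost, both along flows and at jumps. They name the hybrid theory without terminal ingredients as an open direction.

The second approach is well developed for systems that only flow or only jump [5]–[9]. Suppose the optimal cost is at most $\gamma$ times the current stage cost, and nothing else is known. The estimates in [7]–[9] then give the stability conditions

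$$
(1-1/\gamma)^m+(1-1/\gamma)^{N-m}<1,\qquad e^{-\delta/\gamma}+e^{-(T-\delta)/\gamma}<1,\tag{2}
$$

where $N,T$ are prediction horizons and $m,\delta$ are update intervals. For $m=1$, the horizon must be about $\gamma\ln\gamma$. The best update interval needs about $\gamma\ln4$, and the required $T$ diverges as $\delta\to0$. Growth conditions soften the effect of fast sampling [10], but they rest on continuity in time, which jumps destroy.

Several discrete-time works shorten the horizon by other means. General terminal costs are analyzed in [11], and [12] gives a recent design without a terminal constraint. In [13], a relaxed Lyapunov inequality is tested online to decide when to update. The schemes in [14], [15] build a contraction or an average decrease into the optimization problem. None of these works treats hybrid time, in which the optimizer can trade flow time against jumps and can postpone a jump until just after the horizon.

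### B. Contributions

We assume that the flow, jump, and terminal costs dominate $a$, $b$, and $c$ times a finite-horizon optimal cost. A prediction ending at hybrid time $(T,J)$ is given a *rate*, namely its cost divided by $aT+bJ+c$. A newly optimized prediction is adopted unless the unused part of the previous one has a smaller rate. Assuming that minimizers exist, and under the further conditions on the costs stated in Theorem 6.2, we establish the following.

1. Asymptotic stability holds if $aT+bJ+c>1$ on the horizon and updates occur within an explicit control horizon. No lower bound on the time between updates is needed (Theorem 6.2).
2. The same theorem covers the CLF case, where the comparison is inactive. It contains [1, Theorem 6.2] once a neighborhood condition is added to that statement, which is false as written (Remark 6.3). It also gives an alternative to positive definiteness of the value function.
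3. Without terminal ingredients, and with a longer horizon, a memoryless variant needs no control horizon (Theorem 6.4).
4. For every $c<1$, omitting the comparison can destroy stability at every horizon (Example 7.3).
5. For $a,b>0$, the threshold in item 1 is sharp for every shape of horizon (Example 7.4).

In the setting of (2), item 1 requires only $N>\gamma$ for $m=1$, and only $T>\gamma$ for all small $\delta$. Item 3 requires $T>\gamma\ln4$.

Several ingredients have precedents. Lemma 5.1 is a hybrid form of the estimates in [6]–[8], localized to a sublevel set in the spirit of [16]. Comparing a new prediction with the previous one is familiar from [13], [17]. Optimizing a ratio over a free end time is the idea behind the Gittins index [18]. What is added here is the use of the rate, with the weights $a,b,c$, as the Lyapunov function of hybrid MPC.

### C. Organization of the Paper

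Section II fixes the model and Section III states the algorithm. Section IV lists the assumptions. Section V proves the basic estimates, from which Section VI derives stability. Section VII contains applications and counterexamples.

## II. Background on Hybrid Control Systems

We write $|x|_{\mathcal A}$ for the distance from $x$ to $\mathcal A$, and $\Pi(x,u)=x$. Hybrid times $p=(t,j)$ are ordered componentwise, and $|p|:=t+j$. We use the conventions $\inf\emptyset=\infty$, $0\cdot\infty=0$, and $0^0=1$.

A compact hybrid time domain is a set $\bigcup_{j=0}^J[s_j,s_{j+1}]\times\{j\}$ with $0=s_0\le\dots\le s_{J+1}$. A hybrid time domain is an increasing union of such sets.

**Definition 2.1 (Solution Pair).** A pair $\phi=(x,u)$ on a hybrid time domain, with $\phi(0,0)\in C\cup D$, is a solution pair if the following hold.

- On each interval of flow, $x$ is locally absolutely continuous and $u$ is measurable and locally essentially bounded. Almost everywhere on the interval, $(x,u)\in C$ and $\dot x=f(x,u)$.
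- At each jump, $(x,u)\in D$ and $x^+=g(x,u)$.

A pair is *complete* if its domain is unbounded. It has *persistent flows* or *persistent jumps* if its domain is unbounded in $t$ or in $j$, respectively.

As in [1], we assume that $C$ is closed and that the initial state and the input determine the state trajectory. Since $C$ is closed and inputs are locally essentially bounded, a state that is followed by flow lies in $\Pi(C)$. Hence truncations and concatenations of solution pairs are solution pairs, after changing $u$ at one point if necessary. The same is true of the *tail* of $\phi$ from $p$, meaning the part from $p$ onward shifted to start at $(0,0)$, provided $x(p)\in\Pi(C\cup D)$.

The following two plants are adapted from [1].

**Example 2.2 (Bouncing Ball Control).** The ball flows by $\dot x_1=x_2$, $\dot x_2=-1$ while $x_1\ge0$. When $x_1=0$ and $x_2\le0$, it jumps to $(0,-\lambda x_2+u)$, where $\lambda\in(0,1)$ and $u\in[0,\bar u]$. The target $\mathcal A$ is the set on which the energy $E=x_1+x_2^2/2$ equals a given $E^*\in[0,\bar u^2/2]$. △

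**Example 2.3 (Sample-and-Hold Control).** The state $(z,\eta,s)$ flows by $\dot z=Az+B\eta$, $\dot\eta=0$, $\dot s=1$ while $s\in[0,T_s]$. At $s=T_s$ it jumps to $(z,u,0)$, with $u$ unconstrained. With $y=(z,\eta)$, the target is $\mathcal A=\{y=0,\ s\in[0,T_s]\}$. △

## III. Hybrid MPC: Key Elements and Algorithm

### A. Hybrid Prediction Horizon

Fix $t_0\ge t_1\ge\dots\ge t_{\bar J+1}=0$ with $t_1>0$. The prediction horizon of [1] and the region below it are

$$
\mathcal T:=\bigcup_{j=0}^{\bar J}[t_{j+1},t_j]\times\{j\},\qquad
\mathcal T^\downarrow:=\bigcup_{j=0}^{\bar J}[0,t_j]\times\{j\}.
$$

The condition $t_1>0$ says that $(0,0)\notin\mathcal T$, which the proof in [1] also uses.

**Lemma 3.1.** *Let a hybrid time domain contain $p\in\mathcal T^\downarrow$. If it is unbounded, or contains $p+P$ for some $P\in\mathcal T$, then it contains a point $p'\in\mathcal T$ with $p'\ge p$.*

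*Proof.* Truncate the domain at a point outside $\mathcal T^\downarrow$ in the first case, and at $p+P$ in the second. Let $p'=(t,j)$ be its last point in $\mathcal T^\downarrow$. If flow follows $p'$, then $t=t_j$. If a jump follows, then $j=\bar J$ or $t>t_{j+1}$. Otherwise $p'=p+P$ with $P=(T,J)$, and $t\ge T\ge t_{J+1}\ge t_{j+1}$. In each case $p'\in\mathcal T$. ∎

### B. Constrained Optimal Control Problem

Let $X\subset\Pi(C\cup D)$ be the terminal set. Let $L_C$, $L_D$, and $V$ be nonnegative functions on $C$, $D$, and $X$, with $L_C$ Borel measurable. The running cost of a solution pair up to $p=(t,j)$ is

$$
\ell(p):=\sum_{k=0}^{j}\int_{s_k}^{s_{k+1}}L_C(\phi(s,k))\,ds+\sum_{k=0}^{j-1}L_D(\phi(s_{k+1},k)),
$$

where $s_0=0$, $s_{j+1}=t$, and $s_1,\dots,s_j$ are the jump times. A pair with terminal time $P$ and $x(P)\in X$ has cost $\mathcal J(\phi):=\ell(P)+V(x(P))$. It is *feasible* if, in addition, $P\in\mathcal T$.

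**Problem 3.2** ([1, Problem 3.5]). Given $\xi$, minimize $\mathcal J$ over the feasible pairs starting at $\xi$.

The infimum is denoted $\mathcal J^*(\xi)\in[0,\infty]$, and minimizers of finite cost are called *optimal*. The problem has *no terminal ingredients* if $V=0$ and $X=\Pi(C\cup D)$.

### C. Plans and Their Rates

Given $a\ge0$ and $b,c\in[0,1]$, define

$$
\tau(t,j):=at+bj,\qquad q(t,j):=e^{-at}(1-b)^j\le e^{-\tau(t,j)}.
$$

**Definition 3.3 (Plan).** A plan is a solution pair $\phi$ with terminal time $P\in\mathcal T^\downarrow$, terminal state in $X$, finite cost, and positive *length* $d:=\tau(P)+c$. Its *rate* is $w:=\mathcal J(\phi)/d$.

The tail of a plan from $p$ is again a plan if $\tau(p)<d$. Given $\kappa\ge0$, the control horizon is

$$
\mathcal T_c:=\{p:\ \tau(p)\le\kappa(1-q(p))\}.\tag{3}
$$

A time $p$ in the domain of a plan is *admissible* if $\tau(p)<d$ and $p\in\mathcal T_c$.

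### D. Receding Horizon Implementation

At step $i$, the algorithm selects a plan $\phi_i=(x_i,u_i)$ from the current state $\xi_i$ by one of two rules, fixed in advance.

- **Rule I (comparison).** Solve Problem 3.2 at $\xi_i$ and take the solution as $\phi_i$. There is one exception, for $i\ge1$: keep the unused tail of $\phi_{i-1}$ if it has a strictly smaller rate, or if $\mathcal J^*(\xi_i)=\infty$.
- **Rule II (memoryless).** Take a plan of minimal rate from $\xi_i$. If a feasible pair is among the minimizers, take a feasible one.

The algorithm then picks any admissible $p_i\ne(0,0)$, applies $u_i$ up to $p_i$, and sets $\xi_{i+1}=x_i(p_i)$. As in [1], the concatenated pair is said to be *generated* by the algorithm if $\sum_i|p_i|=\infty$.

## IV. Main Assumptions

Define

$$
U(\xi):=\inf_{\phi}\ \sup_{p\in\operatorname{dom}\phi}\big[\ell(p)+V(x(p))\big],
$$

where $\phi$ ranges over the feasible pairs from $\xi$ that stay in $X$. Then $\mathcal J^*\le U$, with equality when there are no terminal ingredients. By Lemma 3.1, a bound on $\ell+V$ along one complete solution pair in $X$ is an upper bound on $U$. Upper bounds are all that is needed to check the conditions on $U$ below.

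**Assumption 4.1 (Cost Controllability).** For some $R\in(0,\infty]$, the function $U_R:=\min\{U,R\}$ satisfies

$$
L_C(x,u)\ge aU_R(x)\ \text{ on }C,\qquad L_D(x,u)\ge bU_R(x)\ \text{ on }D,\qquad V\ge cU_R\ \text{ on }X.
$$

**Assumption 4.2 (Horizon).** One of the following holds.

- (H1) $a=b=0$ and $c=1$. In this case we set $\Lambda=1$ and $\kappa=0$.
- (H2) $1<\kappa<\Lambda$, where $\Lambda$ is a constant such that the terminal time $(T,J)$ of each feasible pair satisfies $aT+bJ+c\ge\Lambda$.

Since $\mathcal T$ is compact, (H2) can be met whenever $aT+bJ+c>1$ on $\mathcal T$.

The CLF assumption in [1, Section IV] provides, from each $\xi\in X$, a complete solution pair in $X$ along which $\ell(p)+V(x(p))\le V(\xi)$. Hence $U=V$ on $X$, and Assumption 4.1 holds with (H1) and $R=\infty$.

The last assumption links the costs to the closed set $\mathcal A$.

**Assumption 4.3.** There are $\varepsilon_0>0$ and a class-$\mathcal K$ function $\bar\alpha$ such that $U(\xi)\le\bar\alpha(|\xi|_{\mathcal A})$ for each $\xi\in\Pi(C\cup D)$ with $|\xi|_{\mathcal A}\le\varepsilon_0$. Moreover, one of the following holds.

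- (P1) $\mathcal J^*(\xi)\ge\alpha^*(|\xi|_{\mathcal A})$ for all $\xi$, for some class-$\mathcal K$ function $\alpha^*$.
- (P2) For each $\varepsilon>0$ there is $\delta>0$ such that every complete solution pair with $|x(0,0)|_{\mathcal A}\le\delta$ and total running cost at most $\delta$ stays within distance $\varepsilon$ of $\mathcal A$.

Condition (P1) is the one assumed in [1]. Condition (P2) involves neither the horizon nor the terminal ingredients.

We use the notation

$$
\bar\Lambda:=c+\max_{\mathcal T}\tau,\qquad \nu:=\frac{\Lambda-\kappa}{\Lambda\bar\Lambda},\qquad h(s):=\frac{s}{1-e^{-s}}.
$$

Every plan has length at most $\bar\Lambda$. On $(0,\infty)$, the function $h$ is increasing and larger than one.

## V. Properties of the Optimal Control Problem

Assumption 4.1 is in force throughout this section.

### A. Lower Bounds on the Cost of a Plan

**Lemma 5.1.** *Let $\phi$ be a plan from $\xi$ with terminal time $P$, length $d$, and rate $w$. Let $m$ be a finite number with $0\le m\le\min\{\mathcal J^*(\xi),R\}$. Then, for each $p\in\operatorname{dom}\phi$,*

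$$
\mathcal J^*(\xi)\le\ell(p)+U(x(p)),\tag{4}
$$

$$
\ell(p)\ge m(1-q(p)),\tag{5}
$$

$$
\mathcal J(\phi)\ge m\big(1-(1-c)q(P)\big)\ge m(1-e^{-d}).\tag{6}
$$

*In particular,*

$$
\min\{\mathcal J^*(\xi),R\}\le h(\bar\Lambda)\,w.\tag{7}
$$

*Proof.* For (4), we may assume $U(x(p))<\infty$. Follow $\phi$ up to $p$ and continue with any feasible pair from $x(p)$ that stays in $X$. By Lemma 3.1, the concatenation meets $\mathcal T$ at or after $p$, and its truncation there is feasible. Its cost is at most $\ell(p)$ plus the supremum of $\ell+V$ along the second pair. Taking the infimum over that pair gives (4).

Let $G(p):=m-\ell(p)$. By (4) and $m\le R$, we have $G(p)\le U_R(x(p))$. Assumption 4.1 therefore gives

$$
\dot G=-L_C\le-aG\ \text{ a.e. during flows},\qquad G^+=G-L_D\le(1-b)G\ \text{ at jumps}.
$$

Since $1-b\ge0$, it follows that $G(p)\le mq(p)$, which is (5). At the terminal time,

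$$
m-\mathcal J(\phi)=G(P)-V(x(P))\le(1-c)G(P)\le m(1-c)q(P)\le me^{-d},
$$

which is (6). Finally, (6) gives $m\le h(d)w\le h(\bar\Lambda)w$. Taking the supremum over $m$ proves (7). ∎

### B. Decrease of the Rate

**Lemma 5.2.** *Suppose Assumption 4.2 holds. Let $\phi$ be a plan from $\xi$ whose rate satisfies*

$$
\Lambda w\le\min\{\mathcal J^*(\xi),R\}.\tag{8}
$$

*If $p$ is admissible and $w'$ is the rate of the tail from $p$, then*

$$
\ell(p)\ge\tau(p)w,\qquad w'\le w-\nu\,\ell(p).\tag{9}
$$

*Proof.* By (3), and by (5) with $m=\Lambda w$,

$$
\tau(p)w\le\kappa(1-q(p))w\le\frac{\kappa}{\Lambda}\ell(p).
$$

This proves the first inequality. Since $0<d-\tau(p)\le\bar\Lambda$,

$$
w'=\frac{dw-\ell(p)}{d-\tau(p)}=w-\frac{\ell(p)-\tau(p)w}{d-\tau(p)}\le w-\frac{1-\kappa/\Lambda}{\bar\Lambda}\,\ell(p).\qquad∎
$$

The tail is not extended to the horizon in this argument. An extension, however short, may contain a costly jump, and avoiding it is what permits frequent updates.

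### C. Existence of Admissible Update Times

The next result shows that the selected plans cannot become too short to use.

**Lemma 5.3.** *In any plan, a time that precedes an admissible time is admissible.*

*Suppose, in addition, that (H2) holds, and fix $t^*\in(0,1]$ with $\kappa e^{-at^*}\ge1$. Let $\phi$ be a plan that satisfies (8) and is feasible if $w=0$. Then its domain has a first point $(t,j)$ with $t=t^*$ or $j=1$, and this point is admissible.*

*Proof.* Let $\psi:=\kappa(1-q)-\tau$, so that $\psi(0,0)=0$. During flows, $\dot\psi=a(\kappa q-1)$. At a jump, $\psi$ changes by $b(\kappa q-1)$, with $q$ evaluated before the jump. Since $q$ is nonincreasing, $\psi$ stays negative once it is negative. As $\tau$ is nondecreasing, the first claim follows.

For the second claim, we have

$$
d\ge\Lambda\big(1-(1-c)q(P)\big).\tag{10}
$$

If $w>0$, this is (6) with $m=\Lambda w$. If $w=0$, it follows from $d\ge\Lambda$.

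Let $p^*$ be the first point with $t=t^*$ or $j=1$, and let $p^*=P$ if there is no such point. All increments of $\psi$ up to $p^*$ are nonnegative, so $p^*\in\mathcal T_c$. It remains to exclude two cases.

- There is no such point. Then $\kappa q(P)\ge1$, and hence $d=\tau(P)+c\le\kappa(1-q(P))+c\kappa q(P)$.
- $\tau(p^*)=d$. Then $c=0$ and $d\le\kappa(1-q(p^*))\le\kappa(1-q(P))$.

In both cases $d\le\kappa(1-(1-c)q(P))$. With (10), this gives $d\le\kappa d/\Lambda<d$, a contradiction. ∎

Thus, under (H2), it is always admissible to update after each jump and at least every $t^*$ units of flow time.

## VI. Asymptotic Stability

**Definition 6.1.** The algorithm renders $\mathcal A$ asymptotically stable on a set $\mathcal B$ if the following hold.

- (E) $\mathcal B$ contains all points of $\Pi(C\cup D)$ within some positive distance of $\mathcal A$, and a generated pair starts from each point of $\mathcal B$.
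- (S) For each $\varepsilon>0$ there is $\delta>0$ such that generated pairs starting within $\delta$ of $\mathcal A$ stay within $\varepsilon$ of $\mathcal A$.
- (A) Each generated pair from $\mathcal B$ satisfies $|x(t,j)|_{\mathcal A}\to0$ as $t+j\to\infty$.

**Theorem 6.2.** *Consider the plant (1), the data $(\mathcal T,L_C,L_D,V,X)$, and a closed set $\mathcal A$. Suppose that Assumptions 4.1 and 4.2 hold and that an optimal pair exists wherever $\mathcal J^*$ is finite. If Rule II is used, suppose also that the minimal rate is attained at each state that has a plan of rate less than $R/\Lambda$. Let $\mathcal B:=\{\xi:\mathcal J^*(\xi)<R\}$.*

*1) Let $\xi_0\in\mathcal B$. Whatever the earlier choices, each $\phi_i$ exists and has an admissible time $p$ with $|p|$ bounded below by a fixed positive constant. Every generated pair from $\xi_0$ has total running cost*

$$
\ell(\infty)\le\frac{\bar\Lambda}{\Lambda-\kappa}\,\mathcal J^*(\xi_0)\tag{11}
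$$

*and satisfies, on its whole domain,*

$$
\min\{\mathcal J^*(x(t,j)),R\}\le\frac{h(\bar\Lambda)}{\Lambda}\,e^{-\nu(at+bj)}\,\mathcal J^*(\xi_0).\tag{12}
$$

*2) The algorithm renders $\mathcal A$ asymptotically stable on $\mathcal B$ if, in addition, Assumption 4.3 holds and one of the following is true for some class-$\mathcal K$ function $\alpha$:*

- *(AS1) $L_C\ge\alpha(|x|_{\mathcal A})$ on $C$ and $L_D\ge\alpha(|x|_{\mathcal A})$ on $D$;*
- *(AS2) generated pairs have persistent jumps, and $L_D\ge\alpha(|x|_{\mathcal A})$ on $D$;*
- *(AS3) generated pairs have persistent flows, and $L_C\ge\alpha(|x|_{\mathcal A})$ on $C$.*

*Proof.* We first show that the algorithm can always continue, then derive the bounds, and finally prove stability and attractivity. Let $w_i$ and $\ell_i$ be the rate and the running cost of $\phi_i$.

*Continuation.* We show by induction that $\phi_i$ exists and that

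$$
\Lambda w_i\le\min\{\mathcal J^*(\xi_i),\mathcal J^*(\xi_0)\}.\tag{13}
$$

An optimal pair from $\xi_i$ has rate at most $\mathcal J^*(\xi_i)/\Lambda$, and neither rule selects a larger rate. This settles $i=0$ and gives the first bound in (13) at every step.

If (13) holds at step $i$, then so does (8). By Lemma 5.2, the tail from $p_i$ is a plan of rate at most $w_i-\nu\ell_i(p_i)<R/\Lambda$. Hence $\phi_{i+1}$ exists under either rule, and

$$
w_{i+1}\le w_i-\nu\,\ell_i(p_i).\tag{14}
$$

This completes the induction.

Suppose (H2) holds. If $w_i=0$, then $\mathcal J^*(\xi_i)=0$ by (7), so both rules select a feasible pair. Lemma 5.3 therefore applies at every step and gives an admissible time with $|p|\ge t^*$.

Suppose (H1) holds. Then rates equal costs, and by (6) every plan from $\xi_i$ costs at least $\min\{\mathcal J^*(\xi_i),R\}$. Since $w_i<R$, this minimum is $\mathcal J^*(\xi_i)$, and it is finite. Both rules therefore select an optimal pair. Every time in its domain is admissible, and its terminal time satisfies $|P|\ge\min\{t_1,1\}$.

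*Bounds.* Summing (14) gives $\nu\ell(\infty)\le w_0\le\mathcal J^*(\xi_0)/\Lambda$, which is (11).

Each $p\le p_i$ in $\operatorname{dom}\phi_i$ is admissible by Lemma 5.3. By (9), there is a plan from $x_i(p)$ of rate at most $w_i(1-\nu\tau(p))\le w_ie^{-\nu\tau(p)}$. Then (7) gives

$$
\min\{\mathcal J^*(x_i(p)),R\}\le h(\bar\Lambda)\,w_i\,e^{-\nu\tau(p)}.\tag{15}
$$

Likewise, (9) and (14) give $w_{i+1}\le w_ie^{-\nu\tau(p_i)}$. Since $\tau$ is additive, (12) follows.

*Stability.* Near $\mathcal A$ we have $\mathcal J^*\le U\le\bar\alpha(|\cdot|_{\mathcal A})$ on $\Pi(C\cup D)$. Together with part 1, this proves (E). The same bound proves (S), through (12) under (P1) and through (11) under (P2).

*Attractivity.* Consider a generated pair from $\mathcal B$, and fix $r\in(0,\varepsilon_0]$. The state is within $r$ of $\mathcal A$ at arbitrarily late hybrid times. Otherwise, any one of (AS1)–(AS3) would make $\ell(\infty)$ infinite.

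Under (P2), take $r\le\delta$ and choose such a time after which the remaining running cost is at most $\delta$. From then on the state stays within $\varepsilon$ of $\mathcal A$. Since $\varepsilon$ is arbitrary, (A) holds.

Under (P1), note that for infinitely many $i$ there is $p\le p_i$ with $|x_i(p)|_{\mathcal A}\le r$. For these $i$, (13) and (4) give

$$
\Lambda w_i\le\mathcal J^*(\xi_i)\le\ell_i(p)+U(x_i(p))\le\ell_i(p_i)+\bar\alpha(r).
$$

By (11), $\ell_i(p_i)\to0$. Since $w_i$ is nonincreasing and $r$ is arbitrary, $w_i\to0$. Now (A) follows from (15) and (P1). ∎

**Remark 6.3 (Relation to [1]).** The proof shows that, under (H1), both rules reduce to the algorithm of [1], with unrestricted update times. The case (H1), (P1), $R=\infty$ thus gives [1, Theorem 6.2], with one difference. The bound on $U$ in Assumption 4.3 requires $X$ to contain the points of $\Pi(C\cup D)$ near $\mathcal A$, which is not assumed there.

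Some condition of this kind is needed. Take $C=\emptyset$, $x^+=2x$ on $\mathbb R$, $L_D=x^2$, $V=0$, and $X=\mathcal A=\{0\}$. All hypotheses of [1, Theorem 6.2] hold. However, no nonzero state is feasible, so the existence property asserted there fails.

Without terminal ingredients, a longer horizon makes the control horizon unnecessary.

**Theorem 6.4.** *Suppose that there are no terminal ingredients, that $c=0$, and that Rule II is used. Suppose also that (H2) holds with $\kappa=h(\bar\Lambda/2)$, which amounts to*

$$
\bar\Lambda<2\Lambda\big(1-e^{-\bar\Lambda/2}\big).\tag{16}
$$

*Then Theorem 6.2 remains valid when every time $p$ with $\tau(p)<d$ is declared admissible.*

*Proof.* Let $\phi$ be a plan of minimal rate $w<R/\Lambda$ that satisfies (8), and let $\tau(p)<d$. It suffices to prove (9) with $w'$ replaced by the rate of some plan from $x(p)$. Under Rule II, this is all that the proof of Theorem 6.2 needs from the update times.

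If $\tau(p)\le\bar\Lambda/2$, then $\tau(p)\le\kappa(1-e^{-\tau(p)})\le\kappa(1-q(p))$, and Lemma 5.2 applies.

Suppose $\tau(p)>\bar\Lambda/2$. The truncation of $\phi$ at $p$ is a plan, so minimality gives $\ell(p)\ge\tau(p)w$. The tail therefore has rate $w'\le w$, and its length satisfies $0<d'<\bar\Lambda/2$. Let $w''\le w'$ be the minimal rate from $x(p)$. Then $\Lambda w''\le\min\{\mathcal J^*(x(p)),R\}$. Applying (6) to the tail with $m=\Lambda w''$ yields

$$
\Lambda w''\le h(d')\,w'\le\kappa w.
$$

Since $\ell(p)\le\bar\Lambda w$, we obtain $w''\le w-(1-\kappa/\Lambda)w\le w-\nu\ell(p)$. ∎

When $\Lambda=\bar\Lambda$, condition (16) reads $\Lambda>\ln4$. For a hybrid instance, let $a=b=1/\gamma$ and $c=0$, and take the horizon $\{\mu\le T+J\le\mu+1\}$ from [1]. Theorem 6.2 requires $\mu>\gamma$. Condition (16) holds if $\mu\ge1+\gamma\ln4$, because then

$$
e^{-(\mu+1)/(2\gamma)}\le\tfrac12\,4^{-1/(\mu-1)}<\frac{\mu-1}{2\mu}.
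$$

**Remark 6.5 (Inexact Optimization).** Under (H2), the analysis of Rule I uses only that the new feasible pair has rate at most $\mathcal J^*(\xi_i)/\Lambda$. Suppose all feasible pairs have length at least $(1+\eta)\Lambda$. Then any feasible pair of cost at most $(1+\eta)\mathcal J^*(\xi_i)$ may replace the optimal one.

## VII. Examples

**Example 7.1 (Bouncing Ball Control (revisited)).** In Example 2.2, let $\Delta:=|E-E^*|$ and $L_C=L_D=\Delta$, with no terminal ingredients. Fix $\bar\Delta>0$.

The input $u=\max\{\sqrt{2E^*}+\lambda x_2,0\}$ from [1] gives $E^+=\max\{\lambda^2E,E^*\}$, and hence $\Delta^+\le\lambda^2\Delta$. Energy is constant in flight, and a flight lasts at most $2\sqrt{2E}$. Therefore

$$
U\le\gamma\Delta\quad\text{whenever }\Delta\le\bar\Delta,\qquad \gamma:=\frac{1+2\sqrt{2(E^*+\bar\Delta)}}{1-\lambda^2}.
$$

Assumption 4.1 holds with $a=b=1/\gamma$, $c=0$, and $R=\gamma\bar\Delta$.

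A feasible pair either jumps or flows for at least $t_1$, so $\mathcal J^*\ge\min\{t_1,1\}\Delta$. On $\{x_1\ge0\}$, the function $\Delta$ is continuous and proper, and it vanishes exactly on $\mathcal A$. Hence Assumption 4.3 with (P1), and (AS1), hold. Optimal pairs exist because, for each number of jumps, the cost is continuous on a compact set of jump inputs and terminal times.

By Theorem 6.2, Rule I renders $\mathcal A$ asymptotically stable for every horizon on which $T+J>\gamma$, and $\mathcal B\supset\{\Delta<\bar\Delta\}$. This includes the case $E^*=0$, in which the target is a Zeno point. △

**Example 7.2 (Sample-and-Hold Control (revisited)).** In Example 2.3, let $L_C=|y|^2$ and $L_D=0$, with no terminal ingredients. Suppose some sampled linear feedback is exponentially stabilizing, with total cost at most $\gamma|y|^2$ from each state. Assumption 4.1 then holds with $a=1/\gamma$, $b=c=0$, and $R=\infty$.

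Take $t_0=\dots=t_{\bar J}=T_0$ with $(\bar J-1)T_s>T_0$. Every feasible pair flows for exactly $T_0$, so we may take $\Lambda=T_0/\gamma$. Optimal pairs exist because, on each of finitely many domains, the cost is a nonnegative quadratic polynomial in the jump inputs.

Here (P1) fails, since $\mathcal J^*(0,\eta,T_s)=0$ for every $\eta$. However, (P2) holds. Before the first jump, $|y|$ is at most a constant times $|y(0,0)|$. On each later sampling period, $|y|^2$ is at most a constant times the cost of that period. Since (AS3) holds, Rule I renders $\mathcal A$ globally asymptotically stable whenever $T_0>\gamma$. △

**Example 7.3 (Failure without the Comparison).** Fix $c\in[0,1)$. The state is $(z,s,r)\in X:=\{0\le s\le r\}\subset\mathbb R^3$, and $u\in\{0,1\}$. The dynamics are

$$
(\dot z,\dot s,\dot r)=(-uz,u,0)\ \text{ if } s(1-u)=0,\qquad (z,s,r)^+=(0,0,r)\ \text{ if } s=r.
$$

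Thus the plant may wait at $s=0$, but once started it must run until it jumps. Let $L_C=L_D=|z|$, $V=c|z|$, and $\mathcal A=X\cap\{z=0\}$.

The quantity $\ell+|z|$ is nondecreasing along all solution pairs and constant when $u\equiv1$. Hence $U\le|z|$, and Assumption 4.1 holds with $a=b=1$ and $R=\infty$.

Let $z_0$ be the initial value of $z$. A pair that jumps costs at least $|z_0|$. A pair without jumps that waits for time $\omega$ and then runs for time $\sigma$ costs

$$
|z_0|\big(\omega+1-(1-c)e^{-\sigma}\big).\tag{17}
$$

The feasible values of $(\omega,\sigma)$ form a compact set on which $\omega+\sigma\ge t_1$. It follows that optimal pairs exist and that $\mathcal J^*\ge(1-e^{-t_1})|z|$. So Theorem 6.2 applies whenever $T+J+c>1$ on $\mathcal T$.

Now take any horizon, and always adopt the optimal pair, as in [1]. Choose $0<\varepsilon<\min\{t_1,(1-c)e^{-t_1}\}$ and start at $(z_0,0,t_1-\varepsilon)$ with $z_0\ne0$. By (17), the feasible pair with $\omega=\varepsilon$ and $\sigma=t_1-\varepsilon$ costs less than $|z_0|$. Hence no optimal pair jumps.

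A feasible pair without jumps has $\sigma\le t_1-\varepsilon$, so it waits for at least $\varepsilon$. If updates occur every $\delta\le\varepsilon$ units of time, the state never moves. Since $z_0$ can be arbitrarily small, $\mathcal A$ is not even locally attractive. △

**Example 7.4 (Sharpness of the Threshold).** Fix $a>0$, $b\in(0,1]$, $c\in[0,1]$, and any horizon. Let $\Lambda_0:=\min_{\mathcal T}(\tau+c)$, which is positive.

Suppose $\Lambda_0\le1$. Consider the scalar plant $\dot z=0$, $z^+=z$, which may always flow or jump, with $L_C=a|z|$, $L_D=b|z|$, $V=c|z|$, $X=\mathbb R$, and $\mathcal A=\{0\}$. Then $U=\mathcal J^*=\Lambda_0|z|$. Every hypothesis of Theorem 6.2 except Assumption 4.2 holds, and no controller is stabilizing.

If $\Lambda_0<1$, the obstruction persists for a stabilizable plant that satisfies Assumption 4.1 at all horizons. Let the minimum be attained at $(T_0,J_0)$, so that $T_0=t_{J_0+1}$. Choose $\varepsilon>0$ with $\Lambda_0+(a+1)\varepsilon\le1$. The state is

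$$
(z,s,k)\in X:=\mathbb R\times[0,T_0+\varepsilon]\times\{0,\dots,J_0\},
$$

and $\mathcal A=X\cap\{z=0\}$. During flows, $\dot s=-u$ with $u\in\{0,1\}$, while $z$ and $k$ are constant. Let $L_C=a|z|$ and $V=c|z|$. There are three kinds of jump.

| Input | Allowed when | Effect | Jump cost |
|---|---|---|---|
| $u=0$ | always | none | $b\lvert z\rvert$ |
| $u=1$ | $k\ge1$ | $k^+=k-1$ | $b\lvert z\rvert$ |
| $u=2$ | $s=k=0$ | $z^+=0$ | $(c+\varepsilon)\lvert z\rvert$ |

Running both counters down, resetting $z$, and then idling gives a complete solution pair along which

$$
\ell+V\le(as+bk+c+\varepsilon)|z|\le|z|,
$$

where $(z,s,k)$ is the initial state. So Assumption 4.1 holds at every horizon. Assumption 4.3 and (AS1) hold as well, since $\mathcal J^*\ge\min\{\Lambda_0,\varepsilon\}|z|$.

From $(z,T_0+\varepsilon,J_0)$, a reset can be completed only at a time with $t>t_{J_0+1}$ and $j\ge J_0+1$. Such a time lies outside $\mathcal T^\downarrow$. Every plan from this state therefore has the same stage and terminal costs as the plan on the same domain with $u\equiv0$, which leaves the state unchanged. No selection criterion that depends only on the predicted domain and costs can rule out idling forever. △

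## VIII. Conclusion

Under cost controllability, existence of minimizers, and the conditions on the costs in Theorem 6.2, hybrid MPC is stabilizing once $aT+bJ+c>1$ on the horizon, provided predictions are compared by their rates and updated within the control horizon. Flow time, jumps, and the terminal cost contribute additively to this condition, and a terminal CLF is the case in which the last term suffices alone. In general, neither the threshold nor the comparison can be removed. The results concern the nominal plant, and the cost bound (11) is not claimed to be optimal. Robustness to errors in the jump times remains to be studied.
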